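\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\fnorm}[1]{\norm{#1}_F}
\newcommand{\opnorm}[1]{\norm{#1}_{\mathrm{op}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ub}{\overline{u}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ring}{Ring}
\DeclareMathOperator{\Var}{Var}

\title{Approximating the $2\to q$ Norm for Robust Estimation\\ via Tensor Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
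\maketitle

\begin{abstract}
We study the problem of approximating the largest directional $q$-th moment of an arbitrary dataset in $\R^d$, that is, the $2\to q$ norm of a matrix. This problem is the computational bottleneck in outlier-robust estimation under bounded moments. For every fixed $\eta>0$, we give a deterministic polynomial-time algorithm that approximates the $2\to4$ norm within a factor of $O(d^{1/28+\eta})$. The best previous factor, due to Hopkins and Tiegel, was $O(d^{1/8})$. More generally, for every even $q\ge4$ we reduce the best known exponent by more than half. As a corollary, we obtain better polynomial-time error guarantees for robust mean and covariance estimation when the clean distribution is only assumed to have bounded $q$-th moments. Our algorithm builds a sequence of vectors in higher and higher tensor powers of $\R^d$, whose correlation with the corresponding power of the optimal direction improves at every step.
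\end{abstract}

\section{Introduction}\label{sec:intro}

Data collected for machine learning often has heavy tails, and part of it may have been mislabeled, mismeasured, or planted by an attacker. Robust statistics asks how accurately one can still estimate the parameters of the underlying distribution. In high dimensions, the classical estimators that answer this question take exponential time to compute.

Beginning with~\cite{DKK16,LRV16}, a large body of work has produced polynomial-time substitutes for these estimators (see~\cite{DK19} for a survey). This paper concerns a basic setting in which the efficient estimators remain far less accurate than the inefficient ones: the clean distribution has a few bounded moments, and nothing else is known about it. We model outliers as follows.

\begin{definition}[Corrupted Samples, see~\cite{DKK16}]
Let $0<\eps<1/2$. A list $Y_1,\dots,Y_n\in\R^d$ is an \emph{$\eps$-corrupted sample} from a distribution $P$ if it is obtained by drawing $n$ independent points from $P$ and letting an adversary, who sees all of them, overwrite at most $\eps n$.
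\end{definition}

Suppose that $P$ has mean $\mu$ and satisfies
\begin{equation}\label{eqn:moments}
\E_{x\sim P}\ip{v,x-\mu}^q\le\sigma^q\quad\text{for all unit vectors } v\in\R^d,
\end{equation}
where $q\ge4$ is even. Then $\mu$ can be estimated to error $O(\sigma\eps^{1-1/q})$~\cite{SCV18}. Polynomial-time algorithms reach this error when~\eqref{eqn:moments} has a sum-of-squares proof~\cite{KSS18,HL18}, which is the case for all subgaussian distributions~\cite{DHPT25}. Under~\eqref{eqn:moments} alone, the best dimension-independent error known in polynomial time is $O(\sigma\sqrt\eps)$~\cite{DKK17,SCV18}, which uses only two moments.

The difficulty is that we do not know how to check whether a dataset satisfies~\eqref{eqn:moments}, or to find a violating direction when it does not. If the centered data points are the rows of $X\in\R^{n\times d}$, this amounts to approximating
\[
\norm{X}_{2\to q}=\max_{\norm{u}_2=1}\norm{Xu}_q .
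\]
The same quantity is closely tied to small-set expansion and to quantum separability~\cite{BBH12}. A simple spectral bound approximates it within $d^{1/4}$. Hopkins and Tiegel~\cite{HT26} asked what factor can be achieved in polynomial time, and obtained $d^{(q-2)/(4q)}$, which is $d^{1/8}$ in the central case $q=4$.

In this work, we show that their exponent is not optimal for any even $q\ge4$.

\subsection{Our Results and Contributions}

For even $q\ge4$, define
\[
\alpha_q=\frac{q-2}{8q}\cdot\frac{7q-24}{7q-21}.
\]
Thus $\alpha_4=1/28$ and $\alpha_6=1/14$, where the previous exponents were $1/8$ and $1/6$. In general, $\alpha_q$ is less than half of $(q-2)/(4q)$. Our main result is the following.

\begin{theorem}[Approximating the $2\to q$ Norm]\label{thm:main}
Fix an even $q\ge4$ and $\eta>0$. There is a deterministic polynomial-time algorithm that, on input $X\in\R^{n\times d}$, returns a unit vector $z\in\R^d$ such that
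\[
\norm{X}_{2\to q}\le O_{q,\eta}\big(d^{\alpha_q+\eta}\big)\cdot\norm{Xz}_q .
\]
\end{theorem}

The theorem makes no assumption on $X$, and the factor does not depend on $n$. The algorithm therefore certifies an upper bound on the $q$-th moments of any dataset. It also returns a direction, which can be used to remove outliers. Combining it with the standard filtering method gives our result for robust estimation.

\begin{theorem}[Robust Mean and Covariance Estimation]\label{thm:robust}
Fix an even $q\ge4$ and $\eta>0$, and let $\kappa=d^{\alpha_q+\eta}$. Let $0<\eps\le1/32$, and let $P$ be a distribution on $\R^d$ with unknown mean $\mu$ and covariance $\Sigma$ that satisfies~\eqref{eqn:moments}. There is a polynomial-time algorithm that, given $\eps$ and an $\eps$-corrupted sample of size $n=\Omega(d^{q/2+1}/\eps^2)$, returns $\hat\mu$ and $\hat\Sigma$ such that, with probability at least $9/10$,
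\[
\norm{\hat\mu-\mu}_2=O_{q,\eta}\big(\kappa\sigma\,\eps^{1-1/q}\big)
\quad\text{and}\quad
\|\hat\Sigma-\Sigma\|_{\mathrm{op}}=O_{q,\eta}\big(\kappa^2\sigma^2\,\eps^{1-2/q}\big).
\]
\end{theorem}

With four bounded moments, the error for the mean is $o(\sigma\sqrt\eps)$ whenever $\eps\le d^{-1/7-\Omega(1)}$. With the factor $d^{1/8}$ in place of $\kappa$, this requires $\eps\ll d^{-1/2}$.

We do not determine the optimal exponent. In particular, it remains open whether the $2\to4$ norm admits a polynomial-time $d^\eta$-approximation for every $\eta>0$. Our algorithm is also not meant to be practical: for fixed $q$, its running time is a polynomial of degree $\exp(\widetilde O(1/\eta))$.

\paragraph{Prior Work on the $2\to q$ Norm.}
The closest work is~\cite{HT26}, which proved the $d^{(q-2)/(4q)}$ bound and applied it to robust estimation. As observed there, combining the algorithm of~\cite{GMU25} with sparsification gives the weaker factor $d^{(q-2)/(4(q-1))}$, which is $d^{1/6}$ for $q=4$. Other algorithms use more time or give a different kind of guarantee. \cite{BGG17} gave a tradeoff between the approximation factor and subexponential running time. \cite{JWX26} gave a subexponential-time approximation scheme for $q=4$. \cite{ABH26} gave a polynomial-time scheme with additive error. On the negative side, \cite{BBH12} ruled out constant factors under the Exponential Time Hypothesis, and~\cite{HL19} related improvements in robust mean estimation to small-set expansion. We are not aware of any hardness result for the $2\to4$ norm with a factor polynomial in $d$.

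Several of our tools have earlier sources. The $2\to q$ norm is multiplicative under tensor products~\cite{Bec75}, and our rounding lemma is the classical proof of this fact, read as an algorithm. Contracting many copies of a tensor along a graph is an established way to design algorithms for \emph{random} tensors~\cite{MW19}. Our decomposition of a tensor into regular pieces is a spectral analogue of the partitions of~\cite{ANS07}. Weighting the rows by their correlation with a test vector, as we do in Section~\ref{sec:general}, follows~\cite{HT26}. Our contribution is the iteration of Section~\ref{sec:four} and its analysis on worst-case inputs.

\subsection{Overview of Our Approach}

We describe the case $q=4$, ignoring constants and factors of $d^{\eta}$. Let $u$ be an optimal unit vector and $K=\norm{Xu}_4^4$. Scale $X$ so that the best unit vector found by the algorithm has value $1$. We need to show that $K$ is small.

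We search in the tensor powers $(\R^d)^{\otimes\ell}$, for constant $\ell$. A unit vector with value greater than $1$ for $X^{\otimes\ell}$ can be rounded to one with value greater than $1$ for $X$. Hence every unit vector that we manage to compute, in any power, has value at most $1$. Applying this to projection matrices gives a useful bound. Let $T_\ell$ be the fourth moment tensor of the rows of $X^{\otimes\ell}$. Its restriction to any four subspaces that we can compute, of dimensions $r_0,\dots,r_3$, has Frobenius norm at most $(r_0r_1r_2r_3)^{1/4}$.

We measure the quality of a unit vector $v\in(\R^d)^{\otimes\ell}$ by its correlation per tensor factor,
\[
c(v)=|\ip{v,\ub}|^{1/\ell}\le1,\qquad\text{where }\ub=u^{\otimes\ell}.
\]
Some basis vector of $\R^d$ has $c(v)\ge d^{-1/2}$. To improve $v$, we form the order-three tensor $A=T_\ell(v,\cdot,\cdot,\cdot)$. Because $u$ is a stationary point, $A(\ub,\ub,\ub)=K^\ell\ip{v,\ub}$. We then join many copies of $A$ in a ring along two of the three modes. The modes that remain open form a vector $v'$ in a higher tensor power. After normalization, $c(v')\gtrsim c(v)\cdot K/m^{1/\ell}$, where $m$ bounds the operator norm of $A$ when it is flattened along either joined mode.

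A preprocessing step ensures that $\fnorm{A}\lesssim d^{\ell/2}$. If $A$ were spread evenly over all $d^\ell$ directions of each mode, we would have $m\lesssim1$. In general we cut $A$ into a constant number of pieces, each spread evenly over some subspaces. When these have dimension $r$, the two bounds on the Frobenius norm give
\[
m\lesssim\frac{\min\{d^{\ell/2},\,r^{3/4}\}}{\sqrt r}\le d^{\ell/6}.
\]
So each step multiplies $c(v)$ by about $K/d^{1/6}$. Since $c(v)$ cannot exceed $1$, we get $K\lesssim d^{1/6}$.

Finally, the worst case above has $r$ much smaller than $d^\ell$, and we can exploit this. If $\ub$ has a large projection on such a subspace, then a weaker approximation algorithm run inside the subspace finds a good vector. If its projections are small, then the ring gains more than we estimated. Balancing the two cases turns an algorithm that guarantees $K\lesssim d^\gamma$ into one that guarantees $K\lesssim d^{(1+2\gamma)/9}$. The fixed point is $\gamma=1/7$, and taking fourth roots gives the exponent $1/28$.

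\begin{remark}
{\em For $q\ge6$, a single ring produces a vector $v$ with nontrivial correlation. Substituting $v$ into $q-4$ modes of the moment tensor leaves an instance of the $2\to4$ problem.}
\end{remark}

\paragraph{Roadmap.}
Section~\ref{sec:prelim} sets up notation and the rounding framework. We prove Theorem~\ref{thm:main} for $q=4$ in Section~\ref{sec:four}, and for larger $q$ in Section~\ref{sec:general}. Section~\ref{sec:robust} proves Theorem~\ref{thm:robust}. The appendices contain the proofs of the supporting lemmas.

\section{Preliminaries and Background}\label{sec:prelim}

\paragraph{Notation.}
All spaces are real and Euclidean, and $\Pi_V$ is the orthogonal projector onto $V$. We identify a tensor $A\in H_1\otimes\dots\otimes H_k$ with a multilinear form. Its Frobenius norm $\fnorm{A}$ is its Euclidean norm as a vector. For subspaces $V_a\subseteq H_a$ and $V=(V_1,\dots,V_k)$, we write $A|_V=(\Pi_{V_1}\otimes\dots\otimes\Pi_{V_k})A$. If $V$ is a single subspace, it is used in every mode.

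The \emph{mode-$a$ norm} $\norm{A}_{(a)}$ is the largest Frobenius norm obtained by substituting a unit vector $y$ into mode $a$ of $A$. The square of this Frobenius norm is a positive semidefinite quadratic form in $y$, which we call the \emph{mode-$a$ marginal} of $A$. It has trace $\fnorm{A}^2$ and largest eigenvalue $\norm{A}_{(a)}^2$. Restricting the other modes to subspaces can only decrease it.

We count real arithmetic operations, and treat roots and symmetric eigendecompositions as polynomial-time primitives.

\paragraph{Moment Tensors.}
Let $X\ne0$ have rows $x_1,\dots,x_n\in\R^d$, and let $q\ge4$ be even. Throughout, $D=2d$. The rows of $X^{\otimes\ell}$ are $x_I=x_{i_1}\otimes\dots\otimes x_{i_\ell}$ for $I\in[n]^\ell$. Their moment tensor is the order-$q$ tensor on $(\R^d)^{\otimes\ell}$ given by
\[
T_\ell(v_1,\dots,v_q)=\sum_{I\in[n]^\ell}\prod_{a=1}^q\ip{x_I,v_a}.
\]
Up to a regrouping of modes, $T_\ell=T_1^{\otimes\ell}$.

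\paragraph{Rounding Framework.}
The following lemma brings vectors in tensor powers back to $\R^d$.

\begin{lemma}\label{lem:round}
Given $w\in(\R^d)^{\otimes\ell}$, one can compute in time $(n+d)^{O(\ell)}$ a unit vector $z\in\R^d$ with $\|X^{\otimes\ell}w\|_q\le\norm{Xz}_q^\ell\norm{w}_2$.
\end{lemma}

Our approximation algorithms \emph{record} vectors in various tensor powers. Recording a subspace $V\subseteq(\R^d)^{\otimes\ell}$ means recording $\Pi_V$, viewed as a vector in $(\R^d)^{\otimes2\ell}$. At the end, the algorithm applies Lemma~\ref{lem:round} to every recorded vector and returns the resulting $z$ with the largest value $b=\norm{Xz}_q$. The subspace $\R^d$ is always recorded, and $XX^\top\neq0$, so $b>0$.

All guarantees that we use are homogeneous in $X$. \emph{In the analysis we therefore divide $X$ by $b$.} With this normalization,
\begin{equation}\label{eqn:recorded}
\|X^{\otimes\ell}w\|_q\le\norm{w}_2\quad\text{for every recorded }w\in(\R^d)^{\otimes\ell},
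\end{equation}
and the approximation factor achieved is $\norm{X}_{2\to q}$. The next two lemmas use this normalization.

\begin{lemma}\label{lem:frob}
If $V_1,\dots,V_q\subseteq(\R^d)^{\otimes\ell}$ are recorded subspaces, then $\fnorm{T_\ell|_V}\le\prod_{a=1}^q(\dim V_a)^{1/4}$.
\end{lemma}

For a nonzero subspace $E\subseteq\R^d$, let $K_E$ be the maximum of $\norm{Xu}_q^q$ over unit vectors $u\in E$.

\begin{lemma}\label{lem:flat}
There is a polynomial-time procedure that records some subspaces and splits $\R^d$ into at most $1+\log_2d$ orthogonal pieces $E$, such that
\[
\norm{T_\ell|_{E^{\otimes\ell}}}_{(a)}\le D^{\ell(q-2)/4}\quad\text{for every piece $E$, every $\ell\ge1$ and every mode $a$.}
\]
Moreover, $\norm{X}_{2\to q}^q\le(1+\log_2d)^q\max_EK_E$.
\end{lemma}

\paragraph{First-Order Optimality.}
By Lemma~\ref{lem:flat}, it suffices to bound $K_E$ for each piece. Fix a piece $E$ with $K=K_E>0$, and a unit vector $u\in E$ that attains it. When $\ell$ is clear we write $\ub=u^{\otimes\ell}$. For a unit vector $v\in E^{\otimes\ell}$, let $c(v)=|\ip{v,\ub}|^{1/\ell}$.

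\begin{lemma}\label{lem:stationary}
For every $v\in E^{\otimes\ell}$, we have $T_\ell(v,\ub,\dots,\ub)=K^\ell\ip{v,\ub}$. Moreover, for even $2\le j\le q$,
\[
\sum_I\ip{x_I,v}^j\ip{x_I,\ub}^{q-j}\ge K^\ell\ip{v,\ub}^j .
\]
\end{lemma}

The four lemmas of this section are proved in Appendix~\ref{apx:prelim}.

\section{Approximating the $2\to4$ Norm}\label{sec:four}

In this section $q=4$. We say that a deterministic polynomial-time algorithm \emph{has exponent $\gamma$} if there is a constant $C\ge1$ such that, on every matrix $X$ with $d$ columns, it returns a unit vector $z$ with
\[
\norm{X}_{2\to4}^4\le Cd^{\gamma}\norm{Xz}_4^4 .
\]
Algorithm~\ref{alg:four} uses one such algorithm as a subroutine and has a better exponent. The \emph{cells} and the operation $\Ring_L$ that appear in it are defined below.

\begin{algorithm}[h]
\caption{Improving an approximation algorithm for the $2\to4$ norm.}\label{alg:four}
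{\bfseries Input:} $X\in\R^{n\times d}$, a constant $0<\eta\le1/4$, and an algorithm $\Alg$ with exponent $\gamma\in[0,1]$.\\
{\bfseries Output:} a unit vector $z\in\R^d$.
\begin{algorithmic}[1]
\STATE Let $L=\lceil1/\eta\rceil$. Run the procedure of Lemma~\ref{lem:flat}.
\FOR{each piece $E$}
\STATE Let $\LL_0$ be an orthonormal basis of $E$, and let $\LL_1,\dots,\LL_L$ be empty.
\FOR{$s=0,\dots,L-1$ and each $v\in\LL_s$}
\STATE Let $\ell=(2L)^s$ and $A=T_\ell(v,\cdot,\cdot,\cdot)|_{E^{\otimes\ell}}$. Record the line spanned by $v$.
\FOR{each cell $(W,V)$ of $A$, given by Lemma~\ref{lem:cells} with $\Lambda=D^{\eta\ell}$}
\STATE For $a=1,2,3$, record $V_a$, and record the output of $\Alg$ on $X^{\otimes\ell}$ restricted to $V_a$.
\STATE Order the three modes so that $\dim V_1\ge\dim V_2\ge\dim V_3$.
\STATE Let $\psi=\Ring_L(A|_W)$. If $\psi\ne0$, add $\psi/\fnorm{\psi}$ to $\LL_{s+1}$.
\ENDFOR
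\ENDFOR
\ENDFOR
\STATE Round all recorded vectors using Lemma~\ref{lem:round}, and return the best result.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:improve}
If $\Alg$ has exponent $\gamma\in[0,1]$, then Algorithm~\ref{alg:four} has exponent $(1+2\gamma)/9+2\eta$.
\end{theorem}

We first explain why this proves Theorem~\ref{thm:main} for $q=4$. The algorithm that records only $\R^d$ has exponent $\gamma_0=1$, because $\norm{X}_{2\to4}^4\le\fnorm{T_1}\le d$ by Lemma~\ref{lem:frob}. Applying Theorem~\ref{thm:improve} repeatedly gives exponents $\gamma_{j+1}=(1+2\gamma_j)/9+2\eta$. These stay in $[0,1]$, and by induction $\gamma_j\le1/7+3\eta+(2/9)^j$. After $O(\log(1/\eta))$ applications the exponent is at most $1/7+4\eta$. Taking fourth roots gives the factor $O_\eta(d^{1/28+\eta})$.

The rest of this section proves Theorem~\ref{thm:improve}. We begin with the two operations used by the algorithm.

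For $A\in H_1\otimes H_2\otimes H_3$ and $y\in H_3$, let $A[y]$ be the matrix $A(\cdot,\cdot,y)$. Define $\Ring_L(A)\in H_3^{\otimes2L}$ by
\[
\Ring_L(A)(y_1,\dots,y_{2L})=\tr\big(A[y_1]A[y_2]^\top\cdots A[y_{2L-1}]A[y_{2L}]^\top\big).
\]
Its value on a tensor power is governed by the operator norm of a slice of $A$. Its Frobenius norm is governed by two mode norms, and the dimension enters only once.

\begin{lemma}\label{lem:ring}
Let $\psi=\Ring_L(A)$. For every $y\in H_3$,
\[
\ip{\psi,y^{\otimes2L}}\ge\opnorm{A[y]}^{2L},
\qquad\text{and}\qquad
\fnorm{\psi}\le\dim(H_1)\cdot\big(\norm{A}_{(1)}\norm{A}_{(2)}\big)^L .
\]
\end{lemma}
\begin{proof}
The first claim holds because $\ip{\psi,y^{\otimes2L}}=\tr\big((A[y]A[y]^\top)^L\big)$. For the second, let $A_j=A[e_j]$, where $(e_j)$ is an orthonormal basis of $H_3$. For all $h_1\in H_1$ and $h_2\in H_2$,
\[
\sum_j\|A_j^\top h_1\|_2^2\le\norm{A}_{(1)}^2\norm{h_1}_2^2
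\quad\text{and}\quad
\sum_j\norm{A_jh_2}_2^2\le\norm{A}_{(2)}^2\norm{h_2}_2^2 .
\]
Using these bounds alternately, for every unit vector $h\in H_1$ we get
\[
\sum_{j_1,\dots,j_{2L}}\big(h^\top A_{j_1}A_{j_2}^\top\cdots A_{j_{2L}}^\top h\big)^2
\le\sum_{j_1,\dots,j_{2L}}\big\|A_{j_1}A_{j_2}^\top\cdots A_{j_{2L}}^\top h\big\|_2^2
\le\big(\norm{A}_{(1)}\norm{A}_{(2)}\big)^{2L}.
\]
Expanding the trace over an orthonormal basis of $H_1$ and applying the triangle inequality finishes the proof.
\end{proof}

The second operation cuts a tensor into pieces with small mode norms. Its proof is in Appendix~\ref{apx:four}.

\begin{lemma}\label{lem:cells}
Let $A\in H^{\otimes3}$, $0<\eta\le1$ and $\Lambda>1$, with $\Lambda\ge(\dim H)^\eta$. For fixed $\eta$, one can compute in polynomial time at most $C_1=3^{3/\eta+1}$ pairs $(W,V)$, called \emph{cells}, each consisting of nonzero subspaces $W_a\subseteq V_a\subseteq H$ for $a=1,2,3$, such that
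\[
A=\sum_{(W,V)}A|_W
\qquad\text{and}\qquad
\norm{A|_W}_{(a)}^2\le\frac{\Lambda\fnorm{A|_V}^2}{\dim V_a}\quad\text{for every cell and every $a$.}
\]
\end{lemma}

Our key lemma shows that each round multiplies the best correlation by a fixed factor. Let $C$ be the constant in the guarantee of $\Alg$, and let $C_2=C_1\sqrt C$. The piece $E$, the vector $u$ and the value $K>0$ are as in Section~\ref{sec:prelim}.

\begin{lemma}\label{lem:progress}
For every $s<L$ and every $v\in\LL_s$ with $c(v)>0$, there is $v'\in\LL_{s+1}$ with
\[
c(v')\ge g\cdot c(v),\qquad\text{where}\quad g=\frac{K^{3/2}}{C_2\,D^{(1+2\gamma)/6+\eta}} .
\]
\end{lemma}
\begin{proof}
Let $\ell$ and $A$ be as in the algorithm. By Lemma~\ref{lem:stationary}, $|A(\ub,\ub,\ub)|=K^\ell c(v)^\ell$. Hence some cell $(W,V)$ satisfies
\begin{equation}\label{eqn:signal}
|B(\ub,\ub,\ub)|\ge K^\ell c(v)^\ell/C_1,\qquad\text{where }B=A|_W .
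\end{equation}
Reordering the modes does not affect~\eqref{eqn:signal}. Let $r_a=\dim V_a$, with $r_1\ge r_2\ge r_3$, and put $r=r_1r_2$ and $F=\fnorm{A|_V}$. Note that $F>0$ by~\eqref{eqn:signal}.

\smallskip\noindent{\em (i) The mode norms of $B$ are small.}
By Lemma~\ref{lem:flat}, $F\le\fnorm{A}\le D^{\ell/2}$. The line spanned by $v$ and the subspaces $V_1,V_2,V_3$ are recorded, so Lemma~\ref{lem:frob} gives $F\le(r_1r_2r_3)^{1/4}$. Since $r_3\le\sqrt r$, we have
\begin{equation}\label{eqn:F}
F\le\min\{D^{\ell/2},\,r^{3/8}\}.
\end{equation}
Let $m=(\norm{B}_{(1)}\norm{B}_{(2)})^{1/2}$. By Lemma~\ref{lem:cells},
\begin{equation}\label{eqn:m}
m\le D^{\eta\ell/2}\,F\,r^{-1/4}.
\end{equation}

\smallskip\noindent{\em (ii) The slice $B[\ub]$ has large operator norm.}
For $a=1,2$, let $p_a=\norm{\Pi_{V_a}\ub}_2$, which is positive by~\eqref{eqn:signal}. The unit vector $y_a=\Pi_{V_a}\ub/p_a$ lies in $V_a\subseteq E^{\otimes\ell}$ and satisfies $\ip{y_a,\ub}=p_a$. Lemma~\ref{lem:stationary} with $j=4$ gives $\|X^{\otimes\ell}y_a\|_4^4\ge K^\ell p_a^4$. On the other hand, the output of $\Alg$ on $V_a$ is recorded, so it has value at most $1$ by~\eqref{eqn:recorded}. The guarantee of $\Alg$ in dimension $r_a$ therefore implies $K^\ell p_a^4\le Cr_a^\gamma$. Consequently,
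\[
p_1p_2\le\sqrt C\,r^{\gamma/4}K^{-\ell/2}.
\]
Since $B[\ub]=\Pi_{V_1}B[\ub]\,\Pi_{V_2}$, we have $|B(\ub,\ub,\ub)|\le p_1p_2\opnorm{B[\ub]}$. Together with~\eqref{eqn:signal}, this gives
\begin{equation}\label{eqn:slice}
\opnorm{B[\ub]}\ge\frac{K^{3\ell/2}\,c(v)^\ell}{C_2\,r^{\gamma/4}} .
\end{equation}

\smallskip\noindent{\em (iii) The ring improves the correlation.}
By~\eqref{eqn:F}, $r\ge F^{8/3}$ and $F\le D^{\ell/2}$. As $\gamma\le1$,
\[
\frac{r^{(1-\gamma)/4}}{F}\ge F^{2(1-\gamma)/3-1}=F^{-(1+2\gamma)/3}\ge D^{-\ell(1+2\gamma)/6}.
\]
Dividing~\eqref{eqn:slice} by~\eqref{eqn:m}, we obtain
\[
\frac{\opnorm{B[\ub]}}{m}\ge\frac{K^{3\ell/2}\,c(v)^\ell}{C_2\,D^{\ell(1+2\gamma)/6+\eta\ell/2}} .
\]
By Lemma~\ref{lem:ring}, $\psi=\Ring_L(B)\in E^{\otimes2L\ell}$ is nonzero, and $v'=\psi/\fnorm{\psi}\in\LL_{s+1}$ satisfies
\[
c(v')^{2L\ell}=\ip{v',\ub^{\otimes2L}}\ge D^{-\ell}\left(\frac{\opnorm{B[\ub]}}{m}\right)^{2L}.
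\]
The lemma follows by taking $2L\ell$-th roots, since $1/(2L)\le\eta/2$ and $C_2^{1/\ell}\le C_2$.
\end{proof}

We can now prove the main result of this section.

\begin{proof}[Proof of Theorem~\ref{thm:improve}]
Fix a piece $E$ with $K=K_E>0$. Some $v\in\LL_0$ has $c(v)\ge D^{-1/2}$. Applying Lemma~\ref{lem:progress} $L$ times gives a unit vector $v'\in\LL_L$ with
\[
1\ge c(v')\ge g^LD^{-1/2}.
\]
Hence $g\le D^{\eta/2}$, which rearranges to $K\le C_2^{2/3}D^{(1+2\gamma)/9+\eta}$. By Lemma~\ref{lem:flat},
\[
\norm{X}_{2\to4}^4\le(1+\log_2d)^4\,C_2^{2/3}\,(2d)^{(1+2\gamma)/9+\eta}=O_{\eta,C}\big(d^{(1+2\gamma)/9+2\eta}\big).
\]

For the running time, each list $\LL_s$ has at most $d\,C_1^L$ elements. Every vector that appears lies in a tensor power of order $O((2L)^L)$. Every call to $\Alg$ is on a matrix with at most $n^{(2L)^L}$ rows and $d^{(2L)^L}$ columns. So the running time is polynomial, with degree at most $O((2L)^L)$ times that of $\Alg$.
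\end{proof}

\section{Approximating the $2\to q$ Norm}\label{sec:general}

We now consider even $q\ge6$. We regard the order-$q$ tensor $T_1|_E$ as an order-three tensor in $E\otimes E\otimes E^{\otimes(q-2)}$, so that $\Ring_L(T_1|_E)\in E^{\otimes2L(q-2)}$. Algorithm~\ref{alg:general} uses this vector to reweight the rows, and then calls the algorithm of the previous section.

\begin{algorithm}[h]
\caption{Approximating the $2\to q$ norm.}\label{alg:general}
{\bfseries Input:} $X\in\R^{n\times d}$, an even $q\ge6$, and a constant $0<\eta\le1/4$.\\
{\bfseries Output:} a unit vector $z\in\R^d$.
\begin{algorithmic}[1]
\STATE Let $L=\lceil1/\eta\rceil$ and $\ell=2L(q-2)$. Run the procedure of Lemma~\ref{lem:flat}.
\FOR{each piece $E$ for which $\psi=\Ring_L(T_1|_E)$ is nonzero}
\STATE Record $v=\psi/\fnorm{\psi}$.
\STATE Let $M$ be the matrix with rows $|\ip{x_I,v}|^{(q-4)/4}\,x_I$, for $I\in[n]^\ell$.
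\STATE Run a $2\to4$ algorithm with exponent $1/7+\eta$ on $M$, and record its output $w$.
\ENDFOR
\STATE Round all recorded vectors using Lemma~\ref{lem:round}, and return the best result.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $q\ge6$]
Algorithm~\ref{alg:general} runs in polynomial time because $\ell$ is a constant. Fix a piece $E$ with $K=K_E>0$ and maximizer $u$. The slice of $T_1|_E$ at $u^{\otimes(q-2)}$ has operator norm at least $T_1(u,\dots,u)=K$. By Lemmas~\ref{lem:flat} and~\ref{lem:ring}, $\psi\ne0$ and
\[
\ip{v,\ub}\ge D^{-1}\big(K/D^{(q-2)/4}\big)^{2L},
\qquad\text{that is,}\qquad
c(v)\ge K^{1/(q-2)}D^{-1/4-1/\ell}.
\]
Lemma~\ref{lem:stationary} with $j=q-4$ gives $\norm{M\ub}_4^4\ge K^\ell c(v)^{\ell(q-4)}$. By H\"older's inequality and~\eqref{eqn:recorded},
\[
\norm{Mw}_4^4\le\|X^{\otimes\ell}v\|_q^{q-4}\,\|X^{\otimes\ell}w\|_q^4\le1 .
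\]
The matrix $M$ has $d^\ell$ columns, so the guarantee of the $2\to4$ algorithm yields $K\,c(v)^{q-4}=O_\eta(D^{1/7+\eta})$. We substitute the bound on $c(v)$ and use $(q-4)/\ell\le\eta$ to get
\[
K^{2(q-3)/(q-2)}=O_\eta\big(D^{(q-4)/4+1/7+2\eta}\big)=O_\eta\big(D^{(7q-24)/28+2\eta}\big).
\]
Since $2(q-3)/(q-2)\ge1$, this implies $K=O_\eta(D^{q\alpha_q+2\eta})$. By Lemma~\ref{lem:flat},
\[
\norm{X}_{2\to q}\le(1+\log_2d)\max_EK_E^{1/q}=O_{q,\eta}(d^{\alpha_q+\eta}).\qedhere
\]
\end{proof}

\section{Robust Mean and Covariance Estimation}\label{sec:robust}

In this section we prove Theorem~\ref{thm:robust}. The reduction is the filtering method of~\cite{DKK16,DKK17,SCV18}, with $q$-th powers as scores. For a nonzero weight vector $w\in[0,1/n]^n$, let $\mu_w$ and $\Sigma_w$ be the mean and covariance of the distribution that puts mass $w_i/\norm{w}_1$ on $Y_i$.

\begin{algorithm}[h]
\caption{Robust estimation under bounded $q$-th moments.}\label{alg:robust}
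{\bfseries Input:} $0<\eps\le1/32$ and an $\eps$-corrupted sample $Y_1,\dots,Y_n$.\\
{\bfseries Output:} estimates $\hat\mu$ and $\hat\Sigma$.
\begin{algorithmic}[1]
\STATE Set $w_i=1/n$ for all $i$.
\WHILE{$\norm{w}_1\ge1-4\eps$}
\STATE Apply Theorem~\ref{thm:main} to the rows $w_i^{1/q}(Y_i-\mu_w)$ to get a unit vector $z$.
\STATE Let $\tau_i=\ip{z,Y_i-\mu_w}^q$ and $\lambda(w)=(\sum_iw_i\tau_i)^{1/q}$. Store $w$. If $\lambda(w)=0$, exit the loop.
\STATE Replace each $w_i$ by $w_i(1-\tau_i/\tau_{\max})$, where $\tau_{\max}=\max\{\tau_i:w_i>0\}$.
\ENDWHILE
\STATE Return $(\mu_w,\Sigma_w)$ for the stored $w$ with the smallest $\lambda(w)$.
\end{algorithmic}
\end{algorithm}

Each update sets at least one more weight to zero, so there are at most $n$ iterations. We use three lemmas, proved in Appendix~\ref{apx:robust}. The first describes the clean data.

\begin{lemma}\label{lem:clean}
In the setting of Theorem~\ref{thm:robust}, with probability at least $9/10$ there are points $Z_1,\dots,Z_n$ such that:
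(i) $Z_i=Y_i$ for at least $(1-2\eps)n$ indices;
(ii) $\frac1n\sum_i\ip{v,Z_i-\mu}^q\le(3\sigma)^q$ for all unit vectors $v$; and
(iii) the empirical mean and covariance of the $Z_i$ are within $2\sigma\eps^{1-1/q}$ of $\mu$ and within $3\sigma^2\eps^{1-2/q}$ of $\Sigma$, in Euclidean and operator norm respectively.
\end{lemma}

\begin{lemma}\label{lem:filter}
If (i) and (ii) hold, then Algorithm~\ref{alg:robust} stores some $w$ with $\lambda(w)\le36\sigma$.
\end{lemma}

\begin{lemma}\label{lem:tv}
Suppose that two distributions have total variation distance at most $\delta\le1/4$, and that each satisfies~\eqref{eqn:moments} about its own mean with $s$ in place of $\sigma$. Then their means differ by at most $4s\delta^{1-1/q}$, and their covariances differ by at most $8s^2\delta^{1-2/q}$ in operator norm.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Condition on the event of Lemma~\ref{lem:clean}. Let $w$ be the weight vector selected by the algorithm, and let $P_w$ be the corresponding distribution. By Lemma~\ref{lem:filter}, $\lambda(w)\le36\sigma$. Since $\norm{w}_1\ge1/2$, Theorem~\ref{thm:main} shows that $P_w$ satisfies~\eqref{eqn:moments} about its own mean with parameter $O_{q,\eta}(\kappa\sigma)$.

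Let $Q$ be the empirical distribution of the $Z_i$. By (ii) and (iii), it satisfies~\eqref{eqn:moments} about its own mean with parameter $5\sigma$. Both $P_w$ and $Q$ dominate the measure that puts mass $w_i$ on $Y_i$ for each index with $Y_i=Z_i$. This measure has total mass at least $1-6\eps$, so the total variation distance between $P_w$ and $Q$ is at most $6\eps\le1/4$. The theorem follows from Lemma~\ref{lem:tv}, property (iii), and the triangle inequality.
\end{proof}

\appendix

\section{Omitted Proofs in Section~\ref{sec:prelim}}\label{apx:prelim}

{\noindent\bf Lemma~\ref{lem:round}.~}{\em
Given $w\in(\R^d)^{\otimes\ell}$, one can compute in time $(n+d)^{O(\ell)}$ a unit vector $z\in\R^d$ with $\|X^{\otimes\ell}w\|_q\le\norm{Xz}_q^\ell\norm{w}_2$.}

\begin{proof}
We may assume $w\ne0$. View $w$ as an $\ell$-linear form, and consider all vectors
\[
w(x_{i_1},\dots,x_{i_{s-1}},\,\cdot\,,e_{j_{s+1}},\dots,e_{j_\ell})\in\R^d,\qquad 1\le s\le\ell,
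\]
where the $x_i$ are rows of $X$ and the $e_j$ are standard basis vectors. Normalize the nonzero ones, let $z$ be the one that maximizes $\norm{Xz}_q$, and let $\beta=\norm{Xz}_q$. Define
\[
S_s=\sum_{i_1,\dots,i_s}\fnorm{w(x_{i_1},\dots,x_{i_s},\cdot,\dots,\cdot)}^q ,
\]
so that $S_0=\norm{w}_2^q$ and $S_\ell=\|X^{\otimes\ell}w\|_q^q$. Fix $i_1,\dots,i_{s-1}$, and write $w_J$ for the vector above with $J=(j_{s+1},\dots,j_\ell)$. By the triangle inequality in $\ell_{q/2}$,
\[
\sum_i\Big(\sum_J\ip{x_i,w_J}^2\Big)^{q/2}\le\Big(\sum_J\norm{Xw_J}_q^2\Big)^{q/2}\le\beta^q\Big(\sum_J\norm{w_J}_2^2\Big)^{q/2}.
\]
Summing over $i_1,\dots,i_{s-1}$ gives $S_s\le\beta^qS_{s-1}$, and the lemma follows.
\end{proof}

{\noindent\bf Lemma~\ref{lem:frob}.~}{\em
If $V_1,\dots,V_q\subseteq(\R^d)^{\otimes\ell}$ are recorded subspaces, then $\fnorm{T_\ell|_V}\le\prod_{a=1}^q(\dim V_a)^{1/4}$.}

\begin{proof}
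The entries of the vector $X^{\otimes2\ell}\Pi_{V_a}$ are $x_I^\top\Pi_{V_a}x_J$, for $I,J\in[n]^\ell$. By H\"older's inequality and~\eqref{eqn:recorded},
\[
\fnorm{T_\ell|_V}^2=\sum_{I,J}\prod_{a=1}^qx_I^\top\Pi_{V_a}x_J
\le\prod_{a=1}^q\|X^{\otimes2\ell}\Pi_{V_a}\|_q
\le\prod_{a=1}^q\fnorm{\Pi_{V_a}}=\prod_{a=1}^q(\dim V_a)^{1/2}.\qedhere
\]
\end{proof}

{\noindent\bf Lemma~\ref{lem:flat}.~}{\em
There is a polynomial-time procedure that records some subspaces and splits $\R^d$ into at most $1+\log_2d$ orthogonal pieces $E$, such that $\norm{T_\ell|_{E^{\otimes\ell}}}_{(a)}\le D^{\ell(q-2)/4}$ for every piece $E$, every $\ell\ge1$ and every mode $a$. Moreover, $\norm{X}_{2\to q}^q\le(1+\log_2d)^q\max_EK_E$.}

\begin{proof}
Start with $V=\R^d$, and repeat the following while $V\ne\{0\}$. Record $V$, and let $r=\dim V$. Since $T_1|_V$ is symmetric, all of its marginals coincide. Let $E\subseteq V$ be the span of the eigenvectors of this marginal with eigenvalue at most $2\fnorm{T_1|_V}^2/r$. Output $E$ as a piece, and replace $V$ by $V\cap E^\perp$.

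The marginal has trace $\fnorm{T_1|_V}^2$, so each step more than halves $\dim V$. This bounds the number of pieces. By Lemma~\ref{lem:frob},
\[
\norm{T_1|_E}_{(a)}^2\le2\fnorm{T_1|_V}^2/r\le2r^{q/2-1}\le D^{(q-2)/2}.
\]
The mode-$a$ norm is the operator norm of the mode-$a$ flattening. The flattening of $T_\ell|_{E^{\otimes\ell}}$ is the $\ell$-th Kronecker power of the flattening of $T_1|_E$, which gives the bound for all $\ell$. Finally, for every unit vector $y$ we have $\norm{Xy}_q\le\sum_E\norm{X\Pi_Ey}_q\le\sum_EK_E^{1/q}$.
\end{proof}

{\noindent\bf Lemma~\ref{lem:stationary}.~}{\em
For every $v\in E^{\otimes\ell}$, we have $T_\ell(v,\ub,\dots,\ub)=K^\ell\ip{v,\ub}$. Moreover, for even $2\le j\le q$, we have $\sum_I\ip{x_I,v}^j\ip{x_I,\ub}^{q-j}\ge K^\ell\ip{v,\ub}^j$.}

\begin{proof}
The vector $u$ maximizes $T_1(u,\dots,u)$ on the unit sphere of $E$. By the Lagrange condition, $T_1(v,u,\dots,u)=K\ip{v,u}$ for all $v\in E$. This gives the first claim when $v$ is a product of vectors in $E$, and then for all $v\in E^{\otimes\ell}$ by linearity.

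For the second claim, choose $I$ at random with probability $\ip{x_I,\ub}^q/K^\ell$, and let $\zeta=\ip{x_I,v}/\ip{x_I,\ub}$. By the first claim, $\E\zeta=\ip{v,\ub}$. All terms of the sum below are nonnegative, so Jensen's inequality gives
\[
\sum_I\ip{x_I,v}^j\ip{x_I,\ub}^{q-j}\ge K^\ell\,\E\zeta^j\ge K^\ell\ip{v,\ub}^j.\qedhere
\]
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:four}}\label{apx:four}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
We process triples of nonzero subspaces recursively, starting from $(H,H,H)$. Given $V=(V_1,V_2,V_3)$, consider the mode-$a$ marginal of $A|_V$ as a quadratic form on $V_a$. Let $W_a$ be the span of its eigenvectors with eigenvalue at most $\Lambda\fnorm{A|_V}^2/\dim V_a$, and let $U_a=V_a\cap W_a^\perp$. The marginal has trace $\fnorm{A|_V}^2$, so $\dim U_a<\dim V_a/\Lambda$. In particular, $W_a$ is nonzero.

We output the cell $(W,V)$. It satisfies the required bound on mode norms, because restricting the other two modes can only decrease the marginal. Next, observe that
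\[
A|_V=A|_{(W_1,W_2,W_3)}+A|_{(U_1,V_2,V_3)}+A|_{(W_1,U_2,V_3)}+A|_{(W_1,W_2,U_3)} .
\]
We recurse on each of the last three triples whose subspaces are all nonzero. By induction, $A$ is the sum of $A|_W$ over all cells.

The product of the three dimensions starts at $(\dim H)^3\le\Lambda^{3/\eta}$. It drops by a factor of more than $\Lambda$ at each level and is always at least $1$. The recursion tree therefore has depth at most $3/\eta$, and so it has at most $3^{3/\eta+1}$ nodes.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:robust}}\label{apx:robust}

The arguments in this section are standard, and we include them for completeness.

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
By translating and scaling, we may assume $\mu=0$ and $\sigma=1$. Let $n\ge C_0d^{q/2+1}/\eps^2$ for a sufficiently large absolute constant $C_0$. For $x\sim P$, the triangle inequality in $L_{q/2}$ gives $\E\norm{x}_2^q\le d^{q/2}$. Define $R$ by $R^q=2d^{q/2}/\eps$, so that $\Pr[\norm{x}_2>R]\le\eps/2$. Let $Z_i$ be the $i$-th clean sample if its norm is at most $R$, and let $Z_i=0$ otherwise.

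\smallskip\noindent{\em (i)} By the Chernoff bound, more than $\eps n$ samples are truncated with probability at most $e^{-\eps n/6}$. The adversary changes at most $\eps n$ further indices.

\smallskip\noindent{\em (ii)} For a fixed unit vector $v$, the variables $\ip{v,Z_i}^q$ lie in $[0,R^q]$ and have mean at most $1$. Their average exceeds $2$ with probability at most $\exp(-n/(3R^q))\le\exp(-C_0d/6)$. Take a union bound over a $1/2$-net of the sphere of size at most $5^d$. The maximum of the seminorm $v\mapsto(\frac1n\sum_i\ip{v,Z_i}^q)^{1/q}$ on the sphere is at most twice its maximum on the net, and hence at most $2\cdot2^{1/q}\le3$.

\smallskip\noindent{\em (iii)} By H\"older's inequality, $\norm{\E Z_1}_2\le\eps^{1-1/q}$ and $\|\E Z_1Z_1^\top-\Sigma\|_{\mathrm{op}}\le\eps^{1-2/q}$. Moreover,
\[
\E\Big\|\frac1n\sum_iZ_i-\E Z_1\Big\|_2^2\le\frac dn
\qquad\text{and}\qquad
\E\Big\|\frac1n\sum_iZ_iZ_i^\top-\E Z_1Z_1^\top\Big\|_F^2\le\frac{d^2}{n}.
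\]
By Markov's inequality, both deviations are at most $\eps$ with probability at least $1-2/C_0$. In that case the empirical mean has norm at most $2\eps^{1-1/q}$, and the empirical covariance is within $\eps^{1-2/q}+\eps+4\eps^{2-2/q}\le3\eps^{1-2/q}$ of $\Sigma$.

For large $C_0$, the three failure probabilities sum to at most $1/10$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $G=\{i:Y_i=Z_i\}$ and $B=[n]\setminus G$. The total weight on $B$ is always at most $2\eps$. Consider an iteration with $\lambda=\lambda(w)>36\sigma$. The total weight on $G$ is then at least $1-6\eps\ge1/2$. Since $\sum_iw_i\ip{z,Y_i-\mu_w}=0$, H\"older's inequality gives
\[
\Big|\sum_{i\in G}w_i\ip{z,Y_i-\mu_w}\Big|=\Big|\sum_{i\in B}w_i\ip{z,Y_i-\mu_w}\Big|\le(2\eps)^{1-1/q}\lambda\le\lambda/8 .
\]
By (ii), $|\sum_{i\in G}w_i\ip{z,Y_i-\mu}|\le3\sigma$. Subtracting, we get $|\ip{z,\mu_w-\mu}|\le6\sigma+\lambda/4$. By Minkowski's inequality and (ii),
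\[
\Big(\sum_{i\in G}w_i\tau_i\Big)^{1/q}\le3\sigma+6\sigma+\lambda/4\le\lambda/2 .
\]
So $G$ accounts for less than half of $\sum_iw_i\tau_i$, and the update removes less weight from $G$ than from $B$.

As long as every iteration has $\lambda(w)>36\sigma$, the total weight removed is therefore at most $4\eps$, and the loop continues. It cannot continue forever, so some iteration has $\lambda(w)\le36\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Fix a unit vector $v$. Let $U$ and $U'$ be the projections of the two distributions on $v$, coupled so that $\Pr[U\ne U']\le\delta$. Let $\Delta=|\E U-\E U'|$. Then $\norm{U-U'}_{L_q}\le2s+\Delta$, and H\"older's inequality gives $\Delta\le\delta^{1-1/q}(2s+\Delta)$. Since $\delta^{1-1/q}\le1/2$, we get $\Delta\le4s\delta^{1-1/q}\le2s$, and hence $\norm{U-U'}_{L_q}\le4s$. Applying H\"older's inequality once more,
\[
|\Var U-\Var U'|=\big|\E\big[(U-U')(U-\E U+U'-\E U')\big]\big|\le\delta^{1-2/q}\cdot4s\cdot2s .
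\]
Taking the supremum over $v$ proves both claims.
\end{proof}

\end{document}
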